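\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\OO}{\mathcal{O}}

\title{Gaussian, stable and boundary limit laws for the $L^p$ loss\\ of gamma kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax theory of Chen's gamma kernel density estimator concerns the expectation of $I_n=\|\hat f_{n,b}-f\|_p^p$. We find the limit distribution of $I_n$ for every $p\in[1,\infty)$ and $\beta\in(0,2]$, when $f$ is compactly supported, $\beta$-H\"older and positive at the origin, and $b$ is proportional to $n^{-2/(2\beta+1)}$. The loss $I_n$ is asymptotically normal if and only if either $\beta\geq1/2$ and $p\leq3$, or $\beta<1/2$ and $p<2+2\beta$. For larger $p$, its fluctuations come from a vanishing neighborhood of the origin. The limit is then a non-normal functional of a Gaussian process if $\beta>1/2$, a functional of a Poisson process if $\beta=1/2$, and a totally skewed stable law of index $2/(p-1)$ if $\beta<1/2$. Independent normal and stable terms coexist when $p=2+2\beta<3$. The loss concentrates at the minimax order for $p<\min(4,3+2\beta)$, and it is larger and random to first order for $p>\min(4,3+2\beta)$.
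\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Overview}

Consider an iid sample $X_1,\ldots,X_n$ from a density $f$ on $[0,\infty)$. The gamma kernel density estimator $\hat f_{n,b}$ of \citet{Chen2000} avoids boundary bias by letting its kernel become narrower as the evaluation point approaches the origin. The price is a large variance there, which affects global risks. \citet{Ouimet2026} proved that, over compactly supported $\beta$-H\"older densities with $\beta\leq2$, a bandwidth $b$ proportional to $n^{-2/(2\beta+1)}$ attains the minimax rate under $L^p$ loss if $p<3$, or if $3\leq p<4$ and $\beta>(p-3)/(p-2)$, and that no bandwidth sequence attains it if $p\geq4$. Results of this type go back to \citet{BK2011} for beta kernels and to \citet{BGKO2023} for Dirichlet kernels.

These results describe the expectation of the loss $\|\hat f_{n,b}-f\|_p^p$. Its distribution is what one needs in order to calibrate a goodness-of-fit test, or to know whether the risk describes a typical sample. For ordinary kernel estimators, the classical answer is a central limit theorem. It was obtained for $p=2$ by \citet{BR1973} and \citet{Hall1984}, and for every finite $p\geq1$ by \citet{CH1988a}; see also \citet{BM1995} and \citet{GMZ2003}. For asymmetric kernels, the closest work is that of \citet{FM2005}, who used degenerate $U$-statistics to prove the asymptotic normality of quadratic functionals of gamma and beta kernel estimators. Such functionals underlie the tests of \citet{FG2005} and \citet{FMS2015}. The $U$-statistic argument is specific to $p=2$, and we know of no limit theorem for the $L^p$ loss of the gamma kernel estimator with $p\neq2$.

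A boundary is known to interfere with asymptotic normality in some other problems. For large $p$, inconsistency at an endpoint dominates the $L^p$ error of the Grenander estimator \citep{KL2005} and of the uncorrected kernel estimator \citep{LM2019}. Endpoints can also determine the limits of weighted $L^p$ norms of empirical and quantile processes \citep{CH1988b,CHS1993}.

\subsection{Contributions}

We ask when the $L^p$ loss of the gamma kernel estimator is asymptotically normal, and what replaces the normal law when it is not. Theorem~\ref{thm:main} and Corollary~\ref{cor:iff} answer both questions for all $(p,\beta)\in[1,\infty)\times(0,2]$, for the bandwidth of \citet{Ouimet2026} and for every density in the class considered there that is positive at the origin. Table~\ref{tab:phases} summarizes the answer. The bias is kept in the loss throughout, and no undersmoothing is required.

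\begin{table}[!ht]
\centering
\begin{tabular}{lll}
\hline
Smoothness & Loss exponent & Limit law of the centered and scaled loss\\
\hline
$\beta\geq1/2$ & $p\leq3$ & normal\\
$\beta>1/2$ & $p>3$ & non-normal functional of a Gaussian process\\
$\beta=1/2$ & $p>3$ & non-normal functional of a Poisson process\\
$\beta<1/2$ & $p<2+2\beta$ & normal\\
$\beta<1/2$ & $p=2+2\beta$ & normal plus independent stable\\
$\beta<1/2$ & $p>2+2\beta$ & stable of index $2/(p-1)$\\
\hline
\end{tabular}
\caption{Limit laws of $\|\hat f_{n,b}-f\|_p^p$ for $b$ proportional to $n^{-2/(2\beta+1)}$.}
\label{tab:phases}
\end{table}

In particular, normality fails for $3<p<4$ even when $f$ is smooth and $b$ has the usual order $n^{-2/5}$, although the estimator is then minimax and consistent at the origin. Proposition~\ref{prop:size} shows that the loss stops concentrating at a further threshold, $p=\min(4,3+2\beta)$. This threshold cuts through the region left open by \citet{Ouimet2026}.

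The normal limit is proved by Poissonization and blocking, a method that we take from \citet{BM1995} and \citet{GMZ2003}. The regimes are separated by one localized variance bound. It rests on the inequality of \citet{ES1981}, which \citet{Devroye1991} applied to the $L^1$ error of ordinary kernel estimators.

\subsection{Outline}

Section~\ref{sec:def} defines the estimator, the normalizations and the limit laws. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ill}. Section~\ref{sec:future} lists some remaining questions. Section~\ref{sec:proofs} contains the proofs, except for three technical lemmas that are proved in Appendix~\ref{app}.

\section{Definitions and notation}\label{sec:def}

For $b>0$ and $x,t\geq0$, the gamma kernel and the corresponding estimator are
\[
K_b(x,t)=\frac{t^{x/b}e^{-t/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad
\hat f_{n,b}(x)=\frac1n\sum_{i=1}^nK_b(x,X_i).
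\]
Let $\beta\in(0,2]$ and let $j\in\{0,1\}$ be the largest integer strictly smaller than $\beta$. Following \citet{Ouimet2026}, we write $f\in\Sigma(\beta,L)$ if $f$ is a density supported on $[0,1]$ whose derivatives of order at most $j$ exist and are bounded by $L$ on $(0,\infty)$, and $|f^{(j)}(u)-f^{(j)}(v)|\leq L|u-v|^{\beta-j}$ for all $u,v>0$. Such a density extends to a uniformly continuous function on $[0,\infty)$.

Our standing assumptions are that $p\in[1,\infty)$, $\beta\in(0,2]$, $c_\star>0$ and $f$ are fixed, with
\begin{equation}\label{eq:standing}
f\in\Sigma(\beta,L),\qquad f_0:=f(0+)>0,\qquad b=b_n=c_\star n^{-2/(2\beta+1)}.
\end{equation}
The minimax rate is $r_n=n^{-\beta/(2\beta+1)}\asymp(n\sqrt b)^{-1/2}$. For an interval $A$, put
\[
I_n(A)=\int_A|\hat f_{n,b}(x)-f(x)|^p\rd x,\qquad I_n=I_n([0,\infty)).
\]
The width of the kernel at $x$, the local sample size and the normalized error are
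\[
w(x)=\sqrt{b(x\vee b)},\qquad \nu(x)=nw(x),\qquad Y_n(x)=\sqrt{\nu(x)}\,\{\hat f_{n,b}(x)-f(x)\}.
\]
We also write $\bar f_n=\EE[\hat f_{n,b}]$, $m_n=\EE[Y_n]$, $\tau=\{f/(2\sqrt\pi)\}^{1/2}$ and $x_n=1/(nf_0)$. Three scales will appear:
\[
s_n=\frac{\sqrt{\ell_n}}{n^{p/2}b^{(p-1)/4}},\qquad
d_n=b\Big(\frac{f_0}{nb}\Big)^{p/2},\qquad
e_n=\frac1{n\sqrt p}\Big(\frac{f_0}{2\pi nb}\Big)^{(p-1)/2},
\]
where $\ell_n=\ln(1/b)$ if $p=3$ and $\ell_n=1$ otherwise.

\medskip
\emph{The variance of the normal limit.}
Let $Z$ be standard normal with density $\phi$, and let $H_1(z)=z$, $H_2(z)=(z^2-1)/\sqrt2,\ldots$ be the orthonormal Hermite polynomials. For $p\leq3$ and $k\geq1$, set $h_k(m,\tau)=\EE[|m+\tau Z|^pH_k(Z)]$ and
\[
g_n(x)=\ell_n^{-1/2}(x\vee b)^{-(p-1)/4},\qquad
a_{n,k}(x)=g_n(x)\,h_k(m_n(x),\tau(x))\,\ind_{[b,1]}(x).
\]
For a sequence $a=(a_k)_{k\geq1}$ of functions on $(0,\infty)$ with $\|a\|^2:=\sum_k\int a_k^2<\infty$, let
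\begin{equation}\label{eq:Q}
Q_b(a)=\sum_{k\geq1}\iint a_k(x)a_k(x')\frac{e^{-k(\sqrt x-\sqrt{x'})^2/b}}{\sqrt b\,(xx')^{1/4}}\rd x\rd x'-2\sqrt\pi\Big(\int a_1\sqrt f\Big)^2 .
\end{equation}
We define $\sigma_n^2=Q_b(a_n)$, where $a_n=(a_{n,k})_{k\geq1}$. Simpler expressions are given in Proposition~\ref{prop:sigma}.

\medskip
\emph{The boundary laws.}
For $\lambda\in(0,\infty)$, let $W_\lambda$ be a compensated Poisson random measure of intensity $\lambda$ on $(0,\infty)$, divided by $\sqrt\lambda$. Let $W_\infty$ be Gaussian white noise. For $u\geq0$ and $p>3$, define
\begin{equation}\label{eq:Lambda}
G_\lambda(u)=\int_0^\infty\frac{v^ue^{-v}}{\Gamma(u+1)}\,W_\lambda(\mathrm{d}v),\qquad
\Lambda_{p,\lambda}=\lim_{M\to\infty}\int_0^M\big\{|G_\lambda(u)|^p-\EE|G_\lambda(u)|^p\big\}\rd u .
\end{equation}
We use a measurable version of $G_\lambda$. The limit exists in $L^2$, as shown in Section~\ref{sec:proof.ii}.

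\medskip
\emph{The stable laws.}
Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $p>2$, define
\begin{equation}\label{eq:S}
S_p=\lim_{M\to\infty}\Big\{\sum_{T_j\leq M}T_j^{-(p-1)/2}-\int_1^Mv^{-(p-1)/2}\rd v\Big\}.
\end{equation}
The limit exists in probability because $\int_1^\infty v^{1-p}\rd v<\infty$. This is the familiar series for a totally skewed stable law \citep[cf.][]{LWZ1981}. Its index is $\alpha=2/(p-1)$, and
\[
\EE[e^{\ii tS_p}]=\exp\Big\{\int_0^\infty(e^{\ii tv}-1-\ii tv\ind_{\{v\leq1\}})\,\alpha v^{-1-\alpha}\rd v\Big\}.
\]

Convergence in distribution is denoted by $\Rightarrow$, and $n$ is always assumed to be large. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $p,\beta,L,c_\star$ and $f$, and they may change from line to line.

\section{Main results}\label{sec:main}

All statements are made under \eqref{eq:standing}. Define
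\[
\mathcal G=\{(p,\beta):\beta\geq1/2,\ p\leq3\}\cup\{(p,\beta):\beta<1/2,\ p<2+2\beta\}.
\]
The centering is $\mu_n=\EE[I_n([x_n,\infty))]$ if $\beta<1/2$ and $p\geq2+2\beta$, and $\mu_n=\EE[I_n]$ in all other cases.

\begin{theorem}\label{thm:main}
The following limits hold as $n\to\infty$.
\begin{enumerate}[\rm(i)]
\item If $(p,\beta)\in\mathcal G$, then $(I_n-\mu_n)/(\sigma_ns_n)\Rightarrow Z$.
\item If $\beta\geq1/2$ and $p>3$, then $(I_n-\mu_n)/d_n\Rightarrow\Lambda_{p,\lambda}$, where $\lambda=\infty$ if $\beta>1/2$ and $\lambda=c_\star f_0$ if $\beta=1/2$.
\item If $\beta<1/2$ and $p>2+2\beta$, then $(I_n-\mu_n)/e_n\Rightarrow S_p$.
\item If $\beta<1/2$ and $p=2+2\beta$, then $\varrho=s_n/e_n$ does not depend on $n$. Along any subsequence on which $\sigma_n\to\sigma$, one has $(I_n-\mu_n)/e_n\Rightarrow S_p+\varrho\sigma Z$, with $S_p$ and $Z$ independent.
\end{enumerate}
\end{theorem}

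The factor $\sigma_n$ is allowed to depend on $n$ because H\"older regularity bounds the normalized bias $m_n$ without forcing it to converge. It is always of constant order.

\begin{proposition}\label{prop:sigma}
If $p\leq3$, then $0<\liminf\sigma_n^2\leq\limsup\sigma_n^2<\infty$. If $p<3$ and $m_n\to m$ almost everywhere on $(0,1)$, then
\[
\frac{\sigma_n^2}{2\sqrt\pi}\to\sum_{k\geq1}\frac1{\sqrt k}\int_0^1\frac{h_k(m(x),\tau(x))^2}{x^{(p-1)/2}}\rd x-\Big(\int_0^1\frac{h_1(m(x),\tau(x))\sqrt{f(x)}}{x^{(p-1)/4}}\rd x\Big)^2 .
\]
If $p=3$, then $\sigma_n^2\to2\sqrt\pi\sum_{k\geq1}k^{-1/2}h_k(0,\tau(0))^2$ without further assumptions.
\end{proposition}

No other normalization restores normality outside $\mathcal G$.

\begin{corollary}\label{cor:iff}
There exist constants $u_n\in\R$ and $v_n>0$ such that $(I_n-u_n)/v_n\Rightarrow Z$ if and only if $(p,\beta)\in\mathcal G$. Moreover, $\EE[\exp(t\Lambda_{p,\lambda})]=\infty$ for every $t>0$ in case {\rm(ii)}.
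\end{corollary}

\begin{remark}
The thresholds can be explained informally. Where the kernel covers many observations, the point $x$ contributes to the mean of $I_n$ in proportion to $x^{-p/4}$, and to its variance in proportion to $x^{-(p-1)/2}$. The origin therefore takes over the mean at $p=4$, but it takes over the fluctuations already at $p=3$. If $\beta<1/2$, then $nb\to0$ and the smallest observations produce separate spikes. The spike at $X_i$ adds a multiple of $n^{-p}(bX_i)^{-(p-1)/2}$ to the loss, and these terms have tail index $2/(p-1)$.
\end{remark}

The next result describes the size of the loss and compares it with the risk.

\begin{proposition}\label{prop:size}
Let $p_\star=\min(4,3+2\beta)$.
\begin{enumerate}[\rm(a)]
\item If $p<p_\star$, then $\mu_n\asymp r_n^p$ and $I_n/\mu_n\to1$ in probability.
\item If $p>p_\star$, then $I_n/r_n^p\to\infty$ in probability. More precisely,
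\[
\frac{I_n}{d_n}\Rightarrow\int_0^\infty|G_\lambda(u)|^p\rd u\quad\text{if }\beta\geq\tfrac12,\qquad
\frac{I_n}{e_n}\Rightarrow\sum_{j\geq1}T_j^{-(p-1)/2}\quad\text{if }\beta<\tfrac12 .
\]
\item If $3<p<4$ and $\beta<(p-3)/(p-2)$, then $\EE[I_n]/r_n^p\to\infty$.
\end{enumerate}
\end{proposition}

\begin{remark}
The region in (c) is the interior of the one left open in \citet[Remark~4]{Ouimet2026}. At the bandwidth \eqref{eq:standing}, the risk exceeds the minimax rate there for two different reasons. If $\beta<(p-3)/2$, the loss is too large with probability tending to one. If $(p-3)/2<\beta<(p-3)/(p-2)$, the loss has the minimax order with probability tending to one, and the risk is inflated by rare samples that contain an observation of order $b$.
\end{remark}

\section{Illustration with a smooth target}\label{sec:ill}

Let $f\in\Sigma(2,L)$ be positive at the origin. A mirrored gamma density with shape parameter at least $3$ is an example \citep[Proposition~3]{Ouimet2026}. For every $\beta\leq2$, this density belongs to $\Sigma(\beta,L')$ for some $L'$. The parameter $\beta$ then only indexes the bandwidth, and this single density passes through every row of Table~\ref{tab:phases}.

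For $p=2$ and $\beta<2$, the bias is $\OO(b)$, so $m_n\to0$. The only nonzero coefficient in Proposition~\ref{prop:sigma} is $h_2(0,\tau)=\sqrt2\,\tau^2$, and we recover a limit of the kind obtained by \citet{FM2005}:
\[
nb^{1/4}(I_n-\EE[I_n])\Rightarrow\Big\{\frac1{\sqrt{2\pi}}\int_0^1\frac{f(x)^2}{\sqrt x}\rd x\Big\}^{1/2}Z .
\]
For $p=4$ and $\beta>1/2$, which includes $b=c_\star n^{-2/5}$,
\[
n^2b\,(I_n-\EE[I_n])\Rightarrow f_0^2\,\Lambda_{4,\infty}.
\]
Here $G_\infty$ is the centered Gaussian process with covariance $2^{-u-u'-1}\Gamma(u+u'+1)/\{\Gamma(u+1)\Gamma(u'+1)\}$, so the limit depends on $f$ only through the factor $f_0^2$. For $p=5$ and $\beta<1/2$, the series $\sum_jT_j^{-2}$ has Laplace transform $e^{-\sqrt{\pi s}}$ and hence the law of $\pi/(2Z^2)$. Therefore
\[
n^3b^2\int_0^\infty|\hat f_{n,b}(x)-f(x)|^5\rd x\Rightarrow\frac{f_0^2}{8\pi\sqrt5\,Z^2}.
\]

\section{Discussion and future research directions}\label{sec:future}

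\subsection{Calibration of tests}

Corollary~\ref{cor:iff} shows that a goodness-of-fit test based on $I_n$ with $p>3$ has no normal approximation under a null density satisfying \eqref{eq:standing}. For a simple null hypothesis, $\mu_n$, $d_n$ and $e_n$ are known, and Theorem~\ref{thm:main} supplies the null limit to be used instead. We have not studied power, composite hypotheses or the bootstrap.

\subsection{Other targets and kernels}

Our results concern a fixed density with $f_0>0$ and a deterministic bandwidth. If $f$ vanishes at the origin like a power of $x$, we expect the thresholds to depend on that power. For beta kernels, we expect the same table, with independent contributions from the two endpoints. Neither statement is proved here. Dirichlet kernels raise a different problem, because faces of several dimensions compete.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary bounds}

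Put $y(x)=2\sqrt{x/b}$. In this coordinate, the kernel has width of order one. The next three lemmas are proved in Appendix~\ref{app}. In the first one, $b>0$ is arbitrary.

\begin{lemma}\label{lem:kernel}
\begin{enumerate}[\rm(a)]
\item There is an absolute constant $C_0$ such that, for all $x,t\geq0$,
\[
K_b(x,t)\leq\frac{C_0}{w(x)}e^{-(\sqrt x-\sqrt t)^2/b},\qquad\int_0^\infty K_b(x,t)\rd x\leq C_0 .
\]
\item Let $0<\eta<M$. As $b\to0$, uniformly in $t\in[\eta,M]$,
\[
(2\pi bt)^{(p-1)/2}\int_{t-\eta}^{t+\eta}K_b(x,t)^p\rd x\to p^{-1/2}.
\]
\item Let $\rho_b(x,x')=\sqrt{w(x)w(x')}\int K_b(x,t)K_b(x',t)f(t)\rd t$ and $z=y(x')-y(x)$. Then $0\leq\rho_b(x,x')\leq Ce^{-z^2/16}$. If $b\to0$ and $M_b\to\infty$, then, for each fixed $z$, $\rho_b(x,x')-\tau(x)\tau(x')e^{-z^2/4}\to0$ uniformly over the pairs $x,x'\in[M_bb,2]$ with this value of $z$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:moments}
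For $x\in[0,2]$ and $q\geq0$,
\[
|\bar f_n(x)-f(x)|\leq Cb^{\beta/2},\quad|m_n(x)|\leq C(x\vee b)^{1/4},\quad\EE|Y_n(x)|^q\leq C_q\{1+\nu(x)^{1-q/2}\ind_{\{q>2\}}\}.
\]
For each fixed $x\in(0,2]$, one has $Y_n(x)-m_n(x)\Rightarrow\tau(x)Z$.
\end{lemma}

\begin{lemma}\label{lem:ES}
Let $h$ be bounded and measurable. Let $\psi$ be continuous and piecewise $C^1$, with a derivative of at most polynomial growth (set equal to $0$ where it does not exist). Then
\[
\Var\Big(\int_0^2\frac{h(x)}{\sqrt{w(x)}}\,\psi(Y_n(x))\rd x\Big)\leq C_0\int_0^2h(x)^2\bar f_n(x)\,\EE\Big[\sup_{|v|\leq C_0/\sqrt{\nu(x)}}\psi'(Y_n(x)+v)^2\Big]\rd x .
\]
\end{lemma}

Since $X_i\leq1$, Lemma~\ref{lem:kernel}(a) gives $I_n([2,\infty))\leq Ce^{-c/b}$ almost surely. This is negligible on every scale used below, and we disregard it from now on. For an interval $A\subseteq[0,2]$, Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:mean}
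\EE[I_n(A)]\leq C\int_A\big(\nu^{-p/2}+\nu^{1-p}\ind_{\{p>2\}}\big).
\end{equation}
Now apply Lemma~\ref{lem:ES} with $\psi=|\cdot|^p$ and $h=\sqrt w\,\nu^{-p/2}\ind_A$. The expectation in that lemma is at most $C(1+\nu^{1-p})$ by Lemma~\ref{lem:moments}, and $\bar f_n\leq L$. Hence
\begin{equation}\label{eq:var}
\Var(I_n(A))\leq C\{V_1(A)+V_2(A)\},\qquad V_1(A)=\frac1n\int_A\nu^{1-p},\quad V_2(A)=\frac1n\int_A\nu^{2-2p}.
\end{equation}
For $p\leq3$, one has $V_1(A)=s_n^2\int_Ag_n^2$ and $\int_0^2g_n^2\leq C$. If $\beta\geq1/2$, then $\nu\geq nb\geq c_\star$. This and direct integration give
\begin{equation}\label{eq:V2}
\begin{aligned}
V_2(A)&\leq CV_1(A)&&\text{if }\beta\geq1/2\text{ or }p=1,\\
V_2([0,2])&\leq Cs_n^2(n\sqrt b)^{1-p}\ln n=\oo(s_n^2)&&\text{if }1<p\leq2,\\
V_2([Mx_n,2])&\leq CM^{2-p}e_n^2&&\text{if }p>2\text{ and }M\geq1.
\end{aligned}
\end{equation}
Finally, $e_n^2\ell_n/s_n^2$ is a constant multiple of
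\begin{equation}\label{eq:ratio}
n^{-1}b^{-(p-1)/2}=c_\star^{-(p-1)/2}n^{(p-2-2\beta)/(2\beta+1)}.
\end{equation}

We use the following approximation principle several times \citep[Theorem~3.2]{Billingsley1999}. If $\xi_{n,M}\Rightarrow\xi^{(M)}$ as $n\to\infty$, $\xi^{(M)}\Rightarrow\xi$ as $M\to\infty$, and $\lim_M\limsup_n\PP(|\xi_n-\xi_{n,M}|>\eta)=0$ for every $\eta>0$, then $\xi_n\Rightarrow\xi$.

\subsection{Proof of Proposition~\ref{prop:sigma}}

The change of variables $y=y(x)$ gives an isometry $U_b:L^2(0,\infty)\to L^2(\R)$,
\[
(U_bv)(y)=(by/2)^{1/2}\,v(by^2/4)\,\ind_{\{y>0\}}=b^{1/4}(U_1v)(\sqrt b\,y).
\]
The $k$th double integral in \eqref{eq:Q} equals
\begin{equation}\label{eq:kth}
\int_\R e^{-kz^2/4}\,\langle U_ba_k,(U_ba_k)(\cdot+z)\rangle\rd z .
\end{equation}
It follows that
\begin{equation}\label{eq:Qcont}
|Q_b(a)-Q_b(a')|\leq4\sqrt\pi\,\|a-a'\|\,(\|a\|+\|a'\|).
\end{equation}
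Moreover, translations are continuous in $L^2$, so for fixed $v$ and $z$,
\begin{equation}\label{eq:shift}
\|(U_bv)(\cdot+z)-U_bv\|_2=\|(U_1v)(\cdot+\sqrt b\,z)-U_1v\|_2\to0 .
\end{equation}
By Bessel's inequality, the map $(m,\tau)\mapsto(h_k(m,\tau))_{k\geq1}\in\ell^2$ is continuous. Since $m_n$ and $\tau$ are bounded on $[0,1]$, we have $\|a_n\|\leq C$, so $\sigma_n^2$ is bounded.

\medskip
\emph{Case $p<3$.}
The terms \eqref{eq:kth} with $k\geq3$ are nonnegative, because Gaussian functions are positive definite. Since $e^{-z^2/4}=2\sqrt\pi\,(\phi*\phi)(z)$, the term $k=1$ equals $2\sqrt\pi\|\phi*U_ba_{n,1}\|_2^2$. The function $U_b\sqrt f$ has norm one, and $\|\phi*U_b\sqrt f-U_b\sqrt f\|_2\to0$ by \eqref{eq:shift}. Hence
\[
\Big|\int a_{n,1}\sqrt f\Big|=|\langle\phi*U_ba_{n,1},U_b\sqrt f\rangle|+\oo(1)\leq\|\phi*U_ba_{n,1}\|_2+\oo(1).
\]
Thus, up to $\oo(1)$, $\sigma_n^2$ is at least the term $k=2$. For $\tau>0$, we have $h_2(m,\tau)=2^{-1/2}\int|m+\tau z|^p\phi''(z)\rd z>0$, because $z\mapsto|m+\tau z|^p$ is convex and not affine. Also $h_2(m,0)=0$. Therefore $a_{n,2}\geq c\ind_J$ for a fixed nondegenerate compact interval $J\subset(0,1)$ on which $f>0$. By \eqref{eq:shift}, the term $k=2$ is at least $c^2\sqrt{2\pi}\,|J|+\oo(1)$. This proves the lower bound.

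If $m_n\to m$ almost everywhere, dominated convergence gives $\|a_n-a\|\to0$, where $a_k(x)=x^{-(p-1)/4}h_k(m(x),\tau(x))\ind_{(0,1]}(x)$. The stated limit follows from \eqref{eq:kth}--\eqref{eq:shift} and $\int e^{-kz^2/4}\rd z=2\sqrt{\pi/k}$.

\medskip
\emph{Case $p=3$.}
Here $\int_b^1g_n^2=1$, while $\int_\delta^1g_n^2\to0$ for every $\delta>0$. Since $|m_n(x)|\leq Cx^{1/4}$ on $[b,1]$, we get $\|a_n-a_n'\|\to0$, where $a'_{n,k}=h_k(0,\tau(0))g_n\ind_{[b,1]}$. The function $U_b(g_n\ind_{[b,1]})$ equals $(\ell_ny/2)^{-1/2}$ on $[2,2/\sqrt b]$ and vanishes elsewhere. Its supremum is $\ell_n^{-1/2}$ and its total variation is $2\ell_n^{-1/2}$, so its squared $L^2$ distance to its translate by $z$ is at most $2|z|/\ell_n$. As $h_1(0,\tau(0))=0$, the stated limit follows from \eqref{eq:kth} and \eqref{eq:Qcont}. It is positive because $h_2(0,\tau(0))>0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{sec:proof.i}

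Steps 1--4 assume only that $p<3$, or that $p=3$ and $\beta\geq1/2$. They will be used again for part (iv). Fix $\delta\in(0,1/2)$. Let $\delta_n=\delta$ if $p<3$ and $\delta_n=b^{1-\delta}$ if $p=3$, and put
\[
A_n=[\delta_n,2],\qquad\gamma_n=U_b(g_n\ind_{A_n}).
\]
Then $\|\gamma_n\|_2\leq C$ and
\begin{equation}\label{eq:small}
\lim_{\delta\to0}\limsup_{n\to\infty}\int_0^{\delta_n}g_n^2=0 .
\end{equation}
There is also $\kappa>0$, depending on $\delta$, such that
\begin{equation}\label{eq:kappa}
\delta_n/b\geq n^\kappa,\qquad\inf_{A_n}\nu\geq n^\kappa,\qquad\sup\gamma_n\leq n^{-\kappa}.
\end{equation}
Indeed, these three quantities have orders $b^{-1}$, $n\sqrt b$ and $b^{1/4}$ if $p<3$. If $p=3$, they equal $b^{-\delta}$, $nb^{1-\delta/2}$ and $\ell_n^{-1/2}b^{\delta/4}$. Finally, on $A_n$ we have $\nu^{-p/2}\rd x/s_n=g_nw^{-1/2}\rd x=\gamma_n(y)\rd y$.

\bigskip
\textbf{Step 1: Smoothing the loss function.}
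Choose a smooth function $\chi:(0,\infty)\to[0,1]$ with compact support that equals $1$ on $[\delta,1/\delta]$. Put
\[
\psi(z)=\int_0^{|z|}pu^{p-1}\chi(u)\rd u,\qquad F_n=\int_{A_n}g_nw^{-1/2}\psi(Y_n).
\]
The function $\psi$ is smooth, and it and its derivatives are bounded. The difference $\zeta=|\cdot|^p-\psi$ satisfies
\begin{equation}\label{eq:zeta}
|\zeta(z)|\leq\delta(1+|z|^{p+1}),\qquad|\zeta'(z)|\leq p\delta^{p-1}\ind_{\{|z|\leq\delta\}}+p\delta|z|^p .
\end{equation}
By Lemmas~\ref{lem:moments} and~\ref{lem:ES} and by \eqref{eq:kappa}, for large $n$,
\[
\Var\big(I_n(A_n)/s_n-F_n\big)\leq C\delta^2+C\delta^{2p-2}\int_{A_n}g_n^2\,\bar f_n\,\PP(|Y_n|\leq2\delta),
\]
with $C$ independent of $\delta$. The integral is bounded, which suffices if $p>1$. If $p=1$, then $g_n=1$. The pointwise limit in Lemma~\ref{lem:moments} gives $\limsup_n\PP(|Y_n(x)|\leq2\delta)\leq C\delta/\sqrt{f(x)}$ where $f(x)>0$, and $\bar f_n\to f$. The upper limit of the integral is then at most $C\delta$. In all cases,
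\begin{equation}\label{eq:smooth}
\lim_{\delta\to0}\limsup_{n\to\infty}\Var\big(I_n(A_n)/s_n-F_n\big)=0 .
\end{equation}
In Steps 2--4, constants may depend on $\delta$.

\bigskip
\textbf{Step 2: Poissonization.}
Extend the sample to an infinite iid sequence, and let $N$ be an independent Poisson variable with mean $n$. Put
\[
Y^{(j)}(x)=\sqrt{w(x)/n}\,\Big\{\sum_{i\leq j}K_b(x,X_i)-nf(x)\Big\},\qquad F^{(j)}=\int_{A_n}g_nw^{-1/2}\psi(Y^{(j)}),
\]
so that $Y^{(n)}=Y_n$ and $F^{(n)}=F_n$. The process $Y^{(N)}$ has mean $m_n$ and covariance $\rho_b$. Define
\[
\theta_n=\int_{A_n}g_n\bar f_n\,\EE[\psi'(Y^{(N)})],\qquad\Xi_n=F^{(N)}-\EE[F^{(N)}]-\theta_n\frac{N-n}{\sqrt n}.
\]
Note that $|\theta_n|\leq C$. We claim that
\begin{equation}\label{eq:depois}
\EE\big|F_n-\EE[F_n]-\Xi_n\big|\to0 .
\end{equation}

Let $k=N\wedge n$, $\Delta=|N-n|$ and $D=Y^{(k+\Delta)}-Y^{(k)}\geq0$. We have $\EE[K_b(x,X_1)^2]\leq C/w(x)$, $\EE[\Delta]\leq\sqrt n$ and $\EE[\Delta^2]=n$, so
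\begin{equation}\label{eq:D}
\EE[D(x)^2]\leq C\{n^{-1/2}+w(x)\}.
\end{equation}
Taylor's formula gives
\[
F^{(k+\Delta)}-F^{(k)}=\frac1{\sqrt n}\sum_{i=k+1}^{k+\Delta}u(X_i)+R,\qquad u(t)=\int_{A_n}g_n(x)\psi'(Y^{(k)}(x))K_b(x,t)\rd x,
\]
where $\EE|R|\leq C\int_{A_n}g_n(\nu^{-1/2}+w^{1/2})\to0$ by \eqref{eq:D}. The Cauchy--Schwarz inequality and Lemma~\ref{lem:kernel}(a) give $\int u^2f\leq C\int_{A_n}g_n^2\bar f_n\leq C$. Hence, conditionally on $N,X_1,\ldots,X_k$, the first term on the right has variance at most $C\Delta/n$ and mean $\Delta\Theta/\sqrt n$, where $\Theta=\int_{A_n}g_n\bar f_n\psi'(Y^{(k)})$.

Any two of $Y^{(k)}$, $Y_n$ and $Y^{(N)}$ differ by at most $D$. Moreover, Lemma~\ref{lem:ES} gives $\Var(\int_{A_n}g_n\bar f_n\psi'(Y_n))\leq C\int_{A_n}g_n^2w\to0$. Together with \eqref{eq:D}, this shows that $\EE[(\Theta-\theta_n)^2]\to0$. Consequently $F^{(N)}-F_n-\theta_n(N-n)/\sqrt n\to0$ in $L^1$, which implies \eqref{eq:depois}.

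\bigskip
\textbf{Step 3: Normal approximation of $\Xi_n$.}
In the definition of $Y^{(N)}$, replace $K_b(x,t)$ by $K_b(x,t)\ind_{\{|y(x)-y(t)|\leq\ln n\}}$. By Lemma~\ref{lem:kernel}(a), this changes $Y^{(N)}$ by at most $CNb^{-1}e^{-(\ln n)^2/4}$, whose $L^2$ norm is smaller than any power of $n$. Let $\Xi_n^\circ$ be the resulting centered version of $\Xi_n$, with $\theta_n$ unchanged. Then $\Xi_n-\Xi_n^\circ\to0$ in $L^2$.

Let $B_j=\{x:2j\ln n\leq y(x)<2(j+1)\ln n\}$ and $\pi_j=\PP(X_1\in B_j)\leq C\sqrt b\ln n$. Split both the integral over $A_n$ and the count $N=\sum_j\#\{i\leq N:X_i\in B_j\}$ along these blocks. This gives a finite sum $\Xi_n^\circ=\sum_j\xi_j$ of centered variables. They are $1$-dependent, because $\{X_1,\ldots,X_N\}$ is a Poisson process and $\xi_j$ involves only its points with $(2j-1)\ln n\leq y(X_i)<(2j+3)\ln n$. Since $\psi$ is bounded,
\begin{align*}
\sum_j\EE|\xi_j|^3&\leq C\sum_j\Big(\int_{y(B_j)}\gamma_n\Big)^3+Cn^{-3/2}\sum_j\{n\pi_j+(n\pi_j)^{3/2}\}\\
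&\leq C(\ln n)^2\|\gamma_n\|_2^2\sup\gamma_n+Cn^{-1/2}+C\max_j\sqrt{\pi_j}\to0 .
\end{align*}
For a sum of centered $1$-dependent variables with total variance one, the Kolmogorov distance to $Z$ is at most an absolute constant times the sum of the third absolute moments \citep[Theorem~2.6]{CS2004}. Therefore
\begin{equation}\label{eq:cf}
\EE[e^{\ii t\Xi_n}]-e^{-t^2\Var(\Xi_n)/2}\to0,\qquad t\in\R .
\end{equation}
To see this, pass to a subsequence on which $\Var(\Xi_n)$ converges, which is possible by Step~4. The cited bound applies if the limit is positive, and \eqref{eq:cf} is trivial if it is zero.

\bigskip
\textbf{Step 4: The variance of $\Xi_n$.}
The Poisson identity $\Cov(F^{(N)},N)=n\EE[F^{(N+1)}-F^{(N)}]$ and Taylor's formula give $n^{-1/2}\Cov(F^{(N)},N)=\theta_n+\OO(\int_{A_n}g_n\nu^{-1/2})$. Hence
\begin{equation}\label{eq:varXi}
\Var(\Xi_n)=\iint\gamma_n(y)\gamma_n(y+z)\,\Cov\{\psi(Y^{(N)}(x)),\psi(Y^{(N)}(x'))\}\rd y\rd z-\theta_n^2+\oo(1),
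\end{equation}
where $y(x)=y$ and $y(x')=y+z$. By the truncation in Step~3, the range $|z|>2\ln n$ contributes $\oo(1)$.

After centering, the vector $(Y^{(N)}(x),Y^{(N)}(x'))$ is a sum of $n$ iid compound Poisson vectors. Their third absolute moments add up to at most $C\{\nu(x)^{-1/2}+\nu(x')^{-1/2}\}\leq Cn^{-\kappa/2}$. By Lindeberg's replacement argument, substituting the Gaussian vector with the same mean and covariance changes the covariance in \eqref{eq:varXi} by $\OO(n^{-\kappa/2})$. The total error over $|z|\leq2\ln n$ is $\OO(n^{-\kappa/2}\ln n)$.

For a Gaussian pair $(\xi,\xi')$, the quantity $\Cov\{\psi(\xi),\psi(\xi')\}$ is a continuous function of the mean and the covariance matrix, and its absolute value is at most $\|\psi'\|_\infty^2|\Cov(\xi,\xi')|$. We now use Lemma~\ref{lem:kernel}(c) and dominated convergence in $z$. Up to a total error $\oo(1)$, the covariance in \eqref{eq:varXi} can be replaced, for all $z\in\R$, by
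\[
\Cov\{\psi(m_n(x)+\tau(x)Z),\psi(m_n(x')+\tau(x')Z')\},
\]
where $(Z,Z')$ is a standard Gaussian pair with correlation $e^{-z^2/4}$. Let $a^\delta_{n,k}=g_n\ind_{A_n}\EE[\psi(m_n+\tau Z)H_k(Z)]$. The same replacements, followed by Gaussian integration by parts, give
\[
\theta_n=\int_{A_n}g_nf\,\EE[\psi'(m_n+\tau Z)]+\oo(1)=(2\sqrt\pi)^{1/2}\int a^\delta_{n,1}\sqrt f+\oo(1).
\]
Since $\EE[H_k(Z)H_l(Z')]=e^{-kz^2/4}\ind_{\{k=l\}}$, comparison with \eqref{eq:kth} yields $\Var(\Xi_n)=Q_b(a_n^\delta)+\oo(1)$.

The functions $a^\delta_{n,k}$ vanish on $[1,2]$, where $\tau=0$. Bessel's inequality and \eqref{eq:zeta} thus give $\|a_n^\delta-a_n\|^2\leq C\delta^2+C\int_0^{\delta_n}g_n^2$, with $C$ independent of $\delta$. By \eqref{eq:Qcont}, \eqref{eq:small}, \eqref{eq:smooth}, \eqref{eq:depois} and \eqref{eq:cf}, we conclude that, for every $t\in\R$,
\begin{equation}\label{eq:bulk}
\lim_{\delta\to0}\limsup_{n\to\infty}\Big\{\EE\Big|\frac{I_n(A_n)-\EE[I_n(A_n)]}{s_n}-\Xi_n\Big|+\big|\EE[e^{\ii t\Xi_n}]-e^{-t^2\sigma_n^2/2}\big|\Big\}=0 .
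\end{equation}

\bigskip
\textbf{Step 5: The origin is negligible on $\mathcal G$.}
Let $(p,\beta)\in\mathcal G$. We claim that
\begin{equation}\label{eq:left}
\lim_{\delta\to0}\limsup_{n\to\infty}s_n^{-1}\,\EE\big|I_n([0,\delta_n])-\EE[I_n([0,\delta_n])]\big|=0 .
\end{equation}
If $\beta\geq1/2$ or $p\leq2$, this follows from \eqref{eq:var}, \eqref{eq:V2} and \eqref{eq:small}. Otherwise $2<p<2+2\beta<3$, and $e_n=\oo(s_n)$ by \eqref{eq:ratio}. In that case $\nu\leq1$ on $[0,x_n]$, so \eqref{eq:mean}--\eqref{eq:V2} give
\[
\EE[I_n([0,x_n])]\leq C\int_0^{x_n}\nu^{1-p}\leq Ce_n,\qquad\Var(I_n([x_n,\delta]))\leq Cs_n^2\int_0^\delta g_n^2+Ce_n^2,
\]
and \eqref{eq:left} holds again. By \eqref{eq:bulk} and \eqref{eq:left}, $\EE[e^{\ii t(I_n-\mu_n)/s_n}]-e^{-t^2\sigma_n^2/2}\to0$ for every $t$. By Proposition~\ref{prop:sigma}, every subsequence has a further subsequence on which $\sigma_n$ has a positive finite limit. Part (i) follows. \qed

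\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:proof.ii}

Put $\lambda_n=nbf_0$, so that $\lambda_n\to\lambda$, and let $\widehat G_n(u)=(nb/f_0)^{1/2}\{\hat f_{n,b}(bu)-f(bu)\}$. Since $\nu\geq c_\star$, Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:Gmom}
|\EE[\widehat G_n(u)]|\leq Cb^{1/4},\qquad\EE|\widehat G_n(u)|^q\leq C_q(u\vee1)^{-q/4},\qquad0\leq u\leq2/b .
\end{equation}

\bigskip
\textbf{Step 1: Finite-dimensional distributions.}
A finite linear combination of the centered variables $\widehat G_n(u)-\EE[\widehat G_n(u)]$ has the form $\sum_{i\leq n}(\eta_i-\EE[\eta_i])$, where $\eta_i=\lambda_n^{-1/2}\zeta(X_i/b)$ and $\zeta$ is the same combination of the functions $K_1(u,\cdot)$. The function $\zeta$ is bounded and integrable. Thus $n(\EE[\eta_1])^2=\OO(b)$, and
\[
n\,\EE[e^{\ii\eta_1}-1-\ii\eta_1]=\lambda_n\int_0^\infty\Big\{e^{\ii\zeta(v)/\sqrt{\lambda_n}}-1-\frac{\ii\zeta(v)}{\sqrt{\lambda_n}}\Big\}\frac{f(bv)}{f_0}\rd v .
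\]
By dominated convergence, the right side tends to $\ln\EE[\exp(\ii\int\zeta\rd W_\lambda)]$. The finite-dimensional distributions of $\widehat G_n$ therefore converge to those of $G_\lambda$. In particular, $G_\lambda$ also satisfies the moment bound in \eqref{eq:Gmom}, for all $u\geq0$.

\bigskip
\textbf{Step 2: Integrals over bounded intervals.}
Fix $0\leq M_1<M_2<\infty$. Let $u_1,\ldots,u_k$ be iid uniform on $[M_1,M_2]$ and independent of everything else. By \eqref{eq:Gmom}, $(M_2-M_1)k^{-1}\sum_j|\widehat G_n(u_j)|^p$ approximates $\int_{M_1}^{M_2}|\widehat G_n|^p$ with an $L^2$ error $\OO(k^{-1/2})$, uniformly in $n$. The same holds for $G_\lambda$. Step~1 and the approximation principle give
\begin{equation}\label{eq:edge}
\frac{I_n([M_1b,M_2b])}{d_n}=\int_{M_1}^{M_2}|\widehat G_n|^p\Rightarrow\int_{M_1}^{M_2}|G_\lambda|^p .
\end{equation}
All moments converge as well, by \eqref{eq:Gmom}.

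\bigskip
\textbf{Step 3: Conclusion.}
For $M\geq1$ and any interval $A\subseteq[Mb,2]$, \eqref{eq:var} and \eqref{eq:V2} give
\[
\Var(I_n(A))\leq CV_1([Mb,2])\leq Cd_n^2M^{-(p-3)/2}.
\]
By \eqref{eq:edge}, it follows that $\Var(\int_M^{M'}|G_\lambda|^p)\leq CM^{-(p-3)/2}$ for all $M'>M$, so the limit in \eqref{eq:Lambda} exists in $L^2$. The same bound with $A=[Mb,2]$, \eqref{eq:edge} with $M_1=0$, and the approximation principle prove part (ii). \qed

\subsection{Proof of Theorem~\ref{thm:main}(iii) and (iv)}

Now $\beta<1/2$, so $\lambda_n=nbf_0$ tends to zero like a negative power of $n$. Put $v_i=X_i/x_n$. These variables have density $x_nf(x_n\,\cdot)\leq C/n$.

\bigskip
\textbf{Step 1: The smallest observations.}
Fix $0\leq M_1<M_2<\infty$, and let
\[
P_n(M_1,M_2)=\sum_{i\leq n}v_i^{-(p-1)/2}\ind_{[M_1,M_2]}(v_i).
\]
Its characteristic function is $\{1+x_n\int_{M_1}^{M_2}(\exp(\ii tv^{-(p-1)/2})-1)f(x_nv)\rd v\}^n$, so
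\begin{equation}\label{eq:P}
P_n(M_1,M_2)\Rightarrow\sum_{M_1\leq T_j\leq M_2}T_j^{-(p-1)/2}.
\end{equation}
We claim that
\begin{equation}\label{eq:spikes}
I_n([M_1x_n,M_2x_n])/e_n-P_n(M_1,M_2)\to0\quad\text{in probability}.
\end{equation}
The scaling $K_b(x_nu,x_nv)=x_n^{-1}K_{\lambda_n}(u,v)$ gives
\begin{equation}\label{eq:rescaled}
\frac{I_n([M_1x_n,M_2x_n])}{e_n}=\sqrt p\,(2\pi\lambda_n)^{(p-1)/2}\int_{M_1}^{M_2}\Big|\sum_{i\leq n}K_{\lambda_n}(u,v_i)-\frac{f(x_nu)}{f_0}\Big|^p\rd u .
\end{equation}
Let $\eta>0$. Consider the event that no $v_i$ lies within $2\eta$ of $M_1$ or $M_2$, and that no two of the $v_i$ in $[M_1,M_2]$ lie within $2\eta$ of each other. By a union bound, its complement has probability at most $C(1+M_2)\eta$.

By Lemma~\ref{lem:kernel}(a), for large $n$ we have $K_{\lambda_n}(u,v)\leq1/n$ whenever $u\leq M_2$ and $|u-v|>\eta$. On the event above, the function inside the absolute value in \eqref{eq:rescaled} therefore differs by at most $1+L/f_0$ from
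\[
\sum_{i:\,v_i\in[M_1,M_2]}K_{\lambda_n}(u,v_i)\ind_{\{|u-v_i|\leq\eta\}}.
\]
This sum has at most $M_2/\eta$ terms, with disjoint supports contained in $[M_1,M_2]$, and each of these $v_i$ exceeds $\eta$. Minkowski's inequality, $\lambda_n\to0$ and Lemma~\ref{lem:kernel}(b) show that the difference in \eqref{eq:spikes} tends to zero uniformly on the event. Letting $\eta\to0$ proves \eqref{eq:spikes}.

\bigskip
\textbf{Step 2: The rest of the integral.}
Direct integration gives
\[
\frac{V_1([x_n,2])}{e_n^2}\leq C\times\begin{cases}nb^{(p-1)/2},&p<3,\\ nb\ln n,&p=3,\\(nb)^{(p-1)/2},&p>3.\end{cases}
\]
By \eqref{eq:ratio}, this tends to zero in case (iii) and is bounded in case (iv). In both cases, \eqref{eq:var} and \eqref{eq:V2} show that $I_n([x_n,Mx_n])/e_n$ has bounded variance for fixed $M>1$. It converges in distribution by Step~1, so it is bounded in $L^2$, and its mean tends to $\int_1^Mv^{-(p-1)/2}\rd v$. With \eqref{eq:spikes}, we obtain
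\begin{equation}\label{eq:split}
\frac{I_n-\mu_n}{e_n}=P_n(0,M)-\int_1^Mv^{-(p-1)/2}\rd v+\frac{I_n([Mx_n,2])-\EE[I_n([Mx_n,2])]}{e_n}+\oo_\PP(1).
\end{equation}
In case (iii), the last fraction has variance at most $CM^{2-p}+\oo(1)$. Part (iii) follows from \eqref{eq:S}, \eqref{eq:P} and the approximation principle.

\bigskip
\textbf{Step 3: The line $p=2+2\beta$.}
Here $2<p<3$, and $\varrho=s_n/e_n$ is constant by \eqref{eq:ratio}. We have $\Var(I_n([Mx_n,\delta]))\leq Ce_n^2\{\delta^{(3-p)/2}+M^{2-p}\}$. By \eqref{eq:bulk}, the last fraction in \eqref{eq:split} can therefore be replaced by $\varrho\Xi_n$, with an $L^1$ error whose upper limit tends to zero as $\delta\to0$ and $M\to\infty$.

It remains to check asymptotic independence for fixed $\delta$ and $M$. Summing over $i\leq N$ instead of $i\leq n$ changes $P_n(0,M)$ with probability at most $LMx_n\EE|N-n|\to0$. The new sum depends only on the Poisson points in $[0,Mx_n]$. For large $n$, these points do not enter the integral in $\Xi_n^\circ$, because the truncated kernel vanishes when $x\geq\delta$ and $t\leq\delta/2$. Deleting them from the count $N$ changes $\Xi_n^\circ$ by $\OO(n^{-1/2})$ in $L^1$. Thus, up to $\oo_\PP(1)$, $P_n(0,M)$ and $\Xi_n$ are functions of the restrictions of a Poisson process to disjoint sets, and their joint characteristic function factorizes asymptotically. Now let $n\to\infty$ along the given subsequence, and then let $\delta\to0$ and $M\to\infty$. By \eqref{eq:bulk}, \eqref{eq:P} and \eqref{eq:split}, the characteristic function of $(I_n-\mu_n)/e_n$ tends to $\EE[e^{\ii tS_p}]\,e^{-t^2\varrho^2\sigma^2/2}$. \qed

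\subsection{Proof of Corollary~\ref{cor:iff}}

We begin with the second assertion. Let $\xi=W_\lambda((0,1])$. Write $G_\lambda=G^{(1)}+G^{(2)}$, where the two terms are the integrals over $(0,1]$ and $(1,\infty)$ in \eqref{eq:Lambda}. The process $G^{(2)}$ is centered and independent of $(G^{(1)},\xi)$. In both the Gaussian and the Poisson case, $\EE[G_\lambda(u)\mid\xi]=\xi\int_0^1K_1(u,v)\rd v$. Jensen's inequality gives
\[
\int_0^1\EE\big[|G_\lambda(u)|^p\mid\xi\big]\rd u\geq c|\xi|^p .
\]
For $v\leq1$, we have $K_1(u,v)\leq1/\Gamma(u+1)$. Hence $\EE[|G^{(1)}(u)|\mid\xi]\leq C(1+|\xi|)/\Gamma(u+1)$, and the $L^p$ norm of the random variable $G^{(1)}(u)$ is at most $C/\Gamma(u+1)$. By \eqref{eq:Gmom}, the $L^p$ norms of $G_\lambda(u)$ and $G^{(2)}(u)$ are bounded in $u$. The convexity inequality $|s+t|^p\geq|t|^p-p|t|^{p-1}|s|$ now gives
\[
\EE\big[|G_\lambda(u)|^p\mid\xi\big]-\EE|G_\lambda(u)|^p\geq-\frac{C(1+|\xi|)}{\Gamma(u+1)},\qquad u\geq1 .
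\]
Integrating, we find that $\EE[\Lambda_{p,\lambda}\mid\xi]\geq c|\xi|^p-C(1+|\xi|)$. Here $p>3$, and $\xi$ is a standard normal or a standardized Poisson variable. By conditional Jensen, $\EE[\exp(t\Lambda_{p,\lambda})]=\infty$ for every $t>0$.

Thus $\Lambda_{p,\lambda}$ is neither constant nor normal. The same is true of $S_p$ and $S_p+\varrho\sigma Z$, which have infinite second moments. Outside $\mathcal G$, Theorem~\ref{thm:main} and Proposition~\ref{prop:sigma} therefore provide a subsequence along which an affine normalization of $I_n$ has a nondegenerate, non-normal limit. The convergence of types theorem excludes a normal limit. On $\mathcal G$, Theorem~\ref{thm:main}(i) provides one. \qed

\subsection{Proof of Proposition~\ref{prop:size}}

The three scales satisfy
\begin{equation}\label{eq:scales}
s_n/r_n^p\asymp b^{1/4}\sqrt{\ell_n},\qquad d_n/r_n^p\asymp b^{1-p/4},\qquad e_n/r_n^p\asymp n^{(p-3-2\beta)/(4\beta+2)} .
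\end{equation}

\emph{Proof of {\rm(a)}.}
All three ratios tend to zero, so by Theorem~\ref{thm:main} it suffices to show that $\mu_n\asymp r_n^p$. Let $J\subset(0,1)$ be a nondegenerate compact interval on which $f>0$. Since $\EE|Y_n|^p\geq2^{-p}\EE|Y_n-m_n|^p$, Lemma~\ref{lem:moments} and Fatou's lemma give $\mu_n\geq\EE[I_n(J)]\geq cr_n^p$.

For the upper bound, use \eqref{eq:mean}. Its first term is at most $Cr_n^p$ because $p<4$, and it dominates the second term if $\beta\geq1/2$. If $\beta<1/2$, then $\int_0^2\nu^{1-p}\leq Cr_n^{2p-2}$ for $2<p<3$, and $\int_{x_n}^2\nu^{1-p}\leq Ce_n\ln n$ for $p\geq3$. Both bounds are $\oo(r_n^p)$.

\medskip
\emph{Proof of {\rm(b)}.}
If $\beta\geq1/2$, then $p>4$, and \eqref{eq:mean} gives $\EE[I_n([Mb,2])]\leq Cd_nM^{1-p/4}$. The first limit follows from \eqref{eq:edge} and the approximation principle. It is finite by \eqref{eq:Gmom}. It is positive almost surely by Fubini's theorem, since $\PP(G_\lambda(u)=0)=0$ for each $u$.

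If $\beta<1/2$, then $p>3$ and $\int_{Mx_n}^2\nu^{1-p}\leq Ce_nM^{-(p-3)/2}$. The integral $\int_{x_n}^2\nu^{-p/2}$ is $\OO(r_n^p)$ if $p<4$ and $\OO(n^{-1}(nb)^{-p/4}\ln n)$ if $p\geq4$, so it is $\oo(e_n)$. The second limit follows from \eqref{eq:mean}, \eqref{eq:P} and \eqref{eq:spikes}. In both cases, $I_n/r_n^p\to\infty$ in probability by \eqref{eq:scales}.

\medskip
\emph{Proof of {\rm(c)}.}
Here $\beta<1/2$, so $nb\to0$. With probability at least $cnb$, some observation lies in $[b,2b]$. Since $K_1$ is bounded away from zero on $[0,1]\times[1,2]$, we then have $\hat f_{n,b}-f\geq c/(nb)$ on $[0,b]$. Hence
\[
\EE[I_n]\geq c\,n^{1-p}b^{2-p}\asymp r_n^p\,n^{\{p-3-\beta(p-2)\}/(2\beta+1)},
\]
and the last exponent is positive. \qed

\appendix

\section{Proofs of technical lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Put $y=y(x)$, $s=y(t)$ and $\omega(y)=1\vee(y/2)$. Then $w(x)=b\,\omega(y)$, $\mathrm{d}x=(by/2)\rd y$ and $K_b(x,t)=b^{-1}k(y,s)$, where, for $y,s>0$ and $u=y^2/4$,
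\[
k(y,s)=\frac{u^ue^{-u}}{\Gamma(u+1)}\exp\Big\{-\frac{s^2-y^2}4+\frac{y^2}2\ln\frac sy\Big\}.
\]
The first factor is continuous in $u\in[0,\infty)$ and is asymptotic to $(2\pi u)^{-1/2}$ by Stirling's formula. The inequality $\ln(s/y)\leq s/y-1$ and a second-order expansion of the logarithm give, respectively,
\begin{equation}\label{eq:k}
\omega(y)k(y,s)\leq Ce^{-(y-s)^2/4},\qquad\lim_{y\to\infty}\omega(y)k(y,y+v)=\phi(v)\quad(v\in\R).
\end{equation}
The bound is immediate if $x=0$ or $t=0$. It is the first claim in (a), and the second follows from $\int K_b(x,t)\rd x=\int k(y,s)(y/2)\rd y$. We also note that
\begin{equation}\label{eq:omega}
s/2\leq\omega(s)\leq\omega(y)(1+|y-s|).
\end{equation}

The expression in (b) equals $(2\pi)^{(p-1)/2}\int(s/2)^{p-1}(y/2)k(y,s)^p\rd y$. As $b\to0$, we have $s\to\infty$ and the range of $y-s$ expands to $\R$, uniformly in $t\in[\eta,M]$. By \eqref{eq:k}, \eqref{eq:omega} and dominated convergence, the limit is $(2\pi)^{(p-1)/2}\int\phi^p=p^{-1/2}$.

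For (c), put $y'=y+z$. Then
\[
\rho_b(x,x')=\int_0^\infty\sqrt{\omega(y)\omega(y')}\,k(y,s)k(y',s)\,\frac s2\,f(bs^2/4)\rd s .
\]
By \eqref{eq:k} and \eqref{eq:omega}, the integrand is at most
\[
C(1+|y-s|)^{1/2}(1+|y'-s|)^{1/2}e^{-\{(y-s)^2+(y'-s)^2\}/4}.
\]
Applying $(y-s)^2+(y'-s)^2\geq z^2/2$ to half of the exponent gives the upper bound. For the limit, take any admissible sequence of pairs $(x,x')$ and write $s=y+v$. For fixed $v$, the points $x$, $x'$ and $bs^2/4$ are within $\OO(\sqrt b)$ of each other, and $y\to\infty$. By \eqref{eq:k} and the uniform continuity of $f$, the integrand differs from $\sqrt{f(x)f(x')}\,\phi(v)\phi(v-z)$ by $\oo(1)$. Dominated convergence and $\int\phi(v)\phi(v-z)\rd v=e^{-z^2/4}/(2\sqrt\pi)$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
The bias bound is the one in \citet[proof of Theorem~1, Step~4]{Ouimet2026}. If $\xi$ has density $K_b(x,\cdot)$, then $\EE[\xi-x]=b$ and $\EE[(\xi-x)^2]=bx+2b^2$. Hence $|\bar f_n(x)-f(x)|\leq Lb+L(bx+2b^2)^{\beta/2}\leq Cb^{\beta/2}$. The bound on $m_n$ follows because $\sqrt n\,b^{1/4+\beta/2}$ is constant.

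Next, $Y_n(x)-m_n(x)$ is the centered sum of the iid variables $\eta_i=\sqrt{w(x)/n}\,K_b(x,X_i)$. For $q\geq2$, Lemma~\ref{lem:kernel}(a) and $\bar f_n\leq L$ give $n\EE[\eta_1^q]\leq C_q\nu(x)^{1-q/2}$. The inequality of \citet{Rosenthal1970} bounds the $q$th absolute moment of the centered sum by $C_q\{(n\EE[\eta_1^2])^{q/2}+n\EE[\eta_1^q]\}$. This proves the moment bound for $q\geq2$, and Jensen's inequality covers $q<2$.

For fixed $x>0$, the variance of $Y_n(x)$ is $\rho_b(x,x)-w(x)\bar f_n(x)^2$, which tends to $\tau(x)^2$ by Lemma~\ref{lem:kernel}(c). Since $n\EE[\eta_1^3]\to0$, Lyapunov's theorem gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ES}]
Let $F$ be the integral on the left. Let $F^-$ be the same integral with $Y_n$ replaced by $Y^-=Y_n-\sqrt{w/n}\,K_b(\cdot,X_1)$, which does not depend on $X_1$. The Efron--Stein inequality and symmetry give $\Var(F)\leq n\EE[(F-F^-)^2]$. By Lemma~\ref{lem:kernel}(a), $0\leq Y_n-Y^-\leq C_0/\sqrt\nu$. Put
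\[
\Psi(x)=\sup\big\{|\psi'(Y^-(x)+v)|:0\leq v\leq C_0/\sqrt{\nu(x)}\big\}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:kernel}(a),
\[
n(F-F^-)^2\leq\Big(\int_0^2|h(x)|\Psi(x)K_b(x,X_1)\rd x\Big)^2\leq C_0\int_0^2h(x)^2\Psi(x)^2K_b(x,X_1)\rd x .
\]
Since $\Psi$ is independent of $X_1$, the right side has expectation $C_0\int_0^2h^2\bar f_n\EE[\Psi^2]$. Finally, $\Psi(x)^2$ is at most the supremum in the statement of the lemma.
\end{proof}

\end{document}
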